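# Ghosts That Count: Competing with $c$-Counter Policies Takes $S^{2^c}$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feige, Koren and Tennenholtz showed that sublinear regret is attainable under bandit feedback against any finite set of finite-state policies. We ask how far beyond finite memory this result can be pushed, and consider policies that have $S$ states and $c$ unbounded counters.

Our main result is a lower bound. Two such policies, with two actions and $0/1$ rewards, force regret $\Omega(T)$ at all horizons $T$ up to $S^{2^c-o(1)}$. Each counter therefore squares the time needed to learn. The exponent is exact: we give an algorithm whose regret is $o(T)$ from $T=S^{2^c+o(1)}$ on. Against fixed policies its regret is $O(T\log\log T/\sqrt{\log T})$, although the policies may have far more configurations than there are rounds. With a stack in place of the counters, regret stays linear forever.

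## 1 Introduction

A player chooses one of $n$ actions in each of $T$ rounds and sees only the reward of that action. He is handed $k$ policies, each a program that reads the rewards it receives and decides what to play next. He would like to earn nearly as much as the best of them would have earned if run from the start. Once he departs from a policy, he misses some of its input and no longer knows the contents of its memory.

Feige, Koren and Tennenholtz (2017), henceforth FKT, showed that finite memory can be overcome. For policies with $S$ states they obtained regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, and they proved a lower bound of $\Omega(T/\log^{3/2}T)$. Their player repeatedly guesses the whole memory of the best policy. Yet very simple rules, such as keeping a running balance of good and bad outcomes, use unbounded memory. A policy with $c$ counters can reach about $ST^c$ configurations, too many to guess in $T$ rounds. We show that one can still compete with such policies, and we determine the horizon at which this becomes possible.

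### 1.1 The Counter Policies Model

The game is that of FKT. An oblivious adversary fixes reward functions $r_1,\dots,r_T:[n]\to[0,1]$. In round $t$ the player picks an action $X_t$, possibly at random, and observes only $r_t(X_t)$. He knows a set $\Pi$ of $k$ reference policies. If $x_t^\pi$ is the action that $\pi$ takes in round $t$ when run from the start, then

$$
\mathrm{Regret}_T=\max_{\pi\in\Pi}\sum_{t=1}^T r_t(x_t^\pi)-\mathbf E\sum_{t=1}^T r_t(X_t).
$$

Our policies are real-time counter machines (Fischer, Meyer and Rosenberg, 1968). Logarithms are to base 2.

**Definition (counter policy).** A policy with $S$ states and $c$ counters consists of

1. an initial state in $[S]$;
2. an action function $f:[S]\to[n]$;
3. a transition function $g:[S]\times[0,1]\times\{0,1\}^c\to[S]\times\{-1,0,1\}^c$.

The counters are nonnegative integers, initially zero. In state $s$ the policy plays $f(s)$. It then applies $g$ to $s$, the reward, and the list of which counters are zero. This gives its next state and the change to each counter. Decrementing a zero counter has no effect.

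The stateful policies of FKT are the case $c=0$.

**Example.** A commuter has two routes and keeps a credit balance for the one in use. A good trip adds one credit and a bad trip removes one. A bad trip with no credit left makes him change routes. This policy has two states and one counter, and the two choices of first route give $k=2$. No finite-state policy implements it, since a long good spell is remembered for arbitrarily long.

### 1.2 Main Results

We first extend the positive result of FKT to counters.

**Theorem 1.** *Let $T\ge4$, and suppose that $\eta=2^{-c}\log T-\log\big(kS(c+1)\big)$ is positive. Against any $k$ policies with $S$ states and $c$ counters, there is an algorithm with regret*

$$
O\!\left(\frac{T\sqrt{\log T}\,\log\log T}{\eta}\right),
$$

*where the implied constant is absolute.*

For fixed policies this is $O(T\log\log T/\sqrt{\log T})$. The theorem gives nothing until $T$ exceeds $S^{2^c}$, and our main result is that this wait is necessary.

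**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $c\ge0$ and $L=\log\big(S/(c+1)\big)\ge C$. Then there are two policies with $S$ states and $c$ counters over two actions, differing only in their initial state, such that whenever*

$$
T\ge C\qquad\text{and}\qquad \log T\le 2^c\big(L-C\sqrt L\log L\big),
$$

*every algorithm has regret at least $T/C$ on some sequence of $0/1$ rewards.*

In particular, $O(c+1)$ states suffice to force linear regret for $2^{2^c}$ rounds. Theorem 2 extends to larger $k$ and $n$ by duplicating a policy and adding actions of reward zero. The two theorems thus locate the threshold.

**Corollary 3.** *Fix $k,n\ge2$, $c\ge0$ and $\alpha>0$. Let $T=\lceil S^\alpha\rceil$ and $S\to\infty$. The minimax regret against the worst set of $k$ policies with $S$ states and $c$ counters is $\Theta(T)$ if $\alpha<2^c$, and is $o(T)$ if $\alpha>2^c$.*

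### 1.3 Discussion and Related Work

With full feedback the player can simulate every policy, and the regret is $O(\sqrt{T\log k})$ for all $S$ and $c$. The doubly exponential horizon is thus entirely a cost of bandit feedback.

The closest work is FKT. Their upper bound is vacuous when the number of configurations grows polynomially with $T$, and their lower bound is $o(T)$. We know of no earlier bandit regret bounds specific to counter policies. Our concern is the horizon at which learning begins when $c\ge1$. We do not determine the best power of $\log T$ for fixed policies, or the threshold when $k$ grows polynomially with $S$.

Emek, Lavi, Niazadeh and Shi (2020) obtain sublinear regret in stateful problems that admit a "chasing oracle". In their model the transition function is revealed after each round, even in the bandit version, so the state of a reference policy is known. Cifuentes, Figueira, Bendersky and Moron (2026) show that counters add no asymptotic power to finite automata as predictors of a fully observed sequence, whereas a stack does. They compare the predictive power of machine classes, while we bound the cost of competing with given machines whose input is hidden.

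Doubly exponential bounds for counters are familiar from the coverability problem for vector addition systems (Lipton, 1976; Rackoff, 1978; Künnemann, Mazowiecki, Schütze, Sinclair-Banks and Węgrzycki, 2023). Those results concern the length of a shortest run and do not give regret bounds, but we borrow an idea from them (see Section 1.5).

### 1.4 The Hidden Keys Problem

We prove Theorem 2 through a game in which the machines are replaced by the bit strings they store.

**The model.** The parameters are integers $s_1<\dots<s_m$ with $s_i\ge i+10$. Put

$$
\sigma_i=s_1+\dots+s_i,\qquad \nu_i=\left\lfloor \frac{2^{s_i}}{100\,i^2}\right\rfloor,\qquad M_i=\nu_1\cdots\nu_i,\qquad M_0=1 .
$$

Note that $\nu_i\ge 8$ and $\nu_i\ge 2^{s_i}/(200i^2)$. There are $m$ hidden *keys* $z_i\in\mathbb F_2^{s_i}$, initially zero. A *challenge of level $i$* has three parts.

- **Read.** A secret bit $b$ is set to a digit of $z_i$. Successive challenges of level $i$ go through the digits in cyclic order.
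- **Refresh.** For $e=1,\dots,4\sigma_i$, two fair bits $\mu_e(0),\mu_e(1)$ are drawn. The player picks $x\in\{0,1\}$ and sees $\mu_e(x)$. Afterwards a uniform vector $\xi_e\in\mathbb F_2^{\sigma_i}$ is announced, and $\mu_e(b)\xi_e$ is added to $(z_1,\dots,z_i)$. All draws are independent.
- **Payoff.** The player predicts $b$, and is then told its value.

A *period* of level 1 is one challenge of level 1. A period of level $i+1$ consists of $\nu_i$ periods of level $i$ followed by a challenge of level $i+1$. The game begins with an *opening challenge* of level $m$, in which $b$ is a new fair bit rather than a digit. It continues with $\nu_m$ periods of level $m$, which contain $M_m$ challenges of level 1.

**Results.**

**Theorem 4.** *For every strategy in the hidden keys problem and every challenge, the player's prediction is wrong with probability at least $1/12$.*

### 1.5 Our Techniques and Additional Related Work

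The obstacle to a lower bound is that counters are slow. A counter with values below $2^s$ stores $s$ bits, but consulting it takes about $2^s$ rounds. In between, the player can ignore it and chase the rest of the machine. We therefore let the small counters protect the large ones. If it takes about $M$ rounds to break the first few keys, then there is time to consult a further key with about $M$ possible values. That key withstands about $M$ attempts, and so lasts for about $M^2$ rounds. The finite state provides the starting value $M\approx S$.

For the exponent to be exact, partial knowledge of a key must not accumulate. The refresh step ensures this by the linear-algebraic principle behind resilient functions and the wiretap channel of type II (Chor et al., 1985; Ozarow and Wyner, 1984). Steering a policy by signals encoded in its rewards is taken from the lower bound of FKT.

The algorithm runs two mutually recursive procedures on a tree of time intervals. One collects reward, and the other tries to find the configuration of the best policy. We show that as long as the first does badly, the success probability of the second grows almost linearly with the length of the interval. The exceptions are a few bad scales and the scales at which another counter starts to matter.

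We bound the number of bad scales by a variance argument in the manner of the local repetition lemma of FKT; see also Drucker (2013). Treating large counters as infinite goes back to Karp and Miller (1969). Letting the meaning of "large" grow with the product of the smaller counters is the idea behind Rackoff's bound, as refined by the thin configurations of Künnemann et al. (2023).

### 1.6 Extensions of Our Upper Bound

**Time dependence and initial values.** The proof of Theorem 1 applies unchanged if $f$ and $g$ depend on the round, or if the counters start at arbitrary unknown values.

**Stacks.** Two counters can simulate any Turing machine (Minsky, 1961), but not in real time, and the difference matters here. A *pushdown policy* has finitely many states and a stack of bits, and may push or pop one bit per round.

**Proposition 5.** *There are two pushdown policies over two actions against which, for every $T$, every algorithm has regret at least $(T-2)/8$ on some reward sequence.*

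## 2 Proofs

### 2.1 Guesses and Their Refinement

In this section and the next, fix the rewards and a best policy $\pi^*$.

A *guess* consists of a policy in $\Pi$, a state, and a vector of counter values in $(\mathbb N\cup\{\infty\})^c$. To *follow* a guess is to play and update it as that policy would. Here $\infty$ counts as nonzero, and $\infty\pm1=\infty$.

For an interval $W$ of rounds, let $Z(W)$ be the set of counters of $\pi^*$ that are zero at the start of some round of $W$. Consider any moment from the start of $W$ to its end. A guess is *$W$-correct* at that moment if it equals the configuration of $\pi^*$ with the counters outside $Z(W)$ replaced by $\infty$.

The *$D$-refinement* of a guess treats its infinite entries independently. With probability $1/(c+1)$, it replaces each by a uniform element of $\{0,\dots,D\}$. Put $\beta=2(c+1)$.

**Lemma 6.**

1. *A player who follows a $W$-correct guess receives the rewards of $\pi^*$ until the end of $W$, and the guess stays $W$-correct.*
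2. *Let $w\subseteq W$ be intervals. If a guess is $w$-correct at the end of $w$, then its $|W|$-refinement is $W$-correct with probability at least $e^{-1}(\beta|W|)^{-|Z(W)\setminus Z(w)|}$.*

*Proof.* Counters outside $Z(W)$ are positive at the start of every round of $W$. The guess and $\pi^*$ therefore take the same actions and make the same transitions. This proves the first part.

For the second, $Z(w)\subseteq Z(W)$, and counters in $Z(W)$ are at most $|W|$ throughout $W$. Each entry in $Z(W)\setminus Z(w)$ receives its correct value with probability at least $1/(\beta|W|)$. The entries outside $Z(W)$ all stay infinite with probability at least $(1-\frac1{c+1})^c\ge e^{-1}$. ∎

### 2.2 Upper Bound for Counter Policies

The parameters are positive integers $N,d$ and a number $\epsilon\le1/2$ whose reciprocal is a positive integer. Set

$$
\gamma=\frac\epsilon N,\qquad G=\frac{36}{(\epsilon\gamma)^2},\qquad A=dG,\qquad \Theta=\{-\epsilon,0,\epsilon,\dots,1-\epsilon\}.
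$$

For $0\le\ell\le N$, a *block of level $\ell$* is an aligned interval of $A^\ell$ rounds. A block of positive level has $A$ children, which we divide into $G$ *groups* of $d$ consecutive children.

We use the Exp3 algorithm of Auer, Cesa-Bianchi, Freund and Schapire (2002, Corollary 3.2). With $J$ options, $G$ steps, and rewards in $[0,1]$ fixed in advance, its expected regret is at most $3\sqrt{GJ\ln J}$.

**Algorithm 1.** Every call below uses fresh randomness.

**Earn$(W)$.** At level 0, play any action. Otherwise run Exp3 with one step per group of $W$, using the group's average reward as feedback. The options are Try$(\theta)$ for each $\theta\in\Theta$, and a *plain* option that runs Earn on every child in the group.

**Try$(\theta)$**, on a group of $W$. The procedure is either *free* or *following*, and starts free. For each child $w$ in turn:

- If free, then with probability $1-\gamma$ run Earn$(w)$ and stay free. Otherwise run Find$(w)$, take the $|W|$-refinement of its output, and start following that guess after $w$.
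- If following, follow the guess through $w$. Then become free if the average reward since starting to follow this guess is below $\theta$.

At the end of the group, output the guess being followed, or an arbitrary guess if free.

**Find$(W)$.** At level 0, choose a uniform policy and state, and take the 1-refinement of the all-$\infty$ vector. Follow this guess for one round and output it. At a positive level, do one of the following, each with probability $1/2$:

- (a) choose a uniform group and a uniform $\theta\in\Theta$, and run Try$(\theta)$ on that group;
- (b) choose a uniform child, run Find on it, and take the $|W|$-refinement of its output.

Play arbitrarily before the chosen group or child. Afterwards, follow the resulting guess to the end of $W$ and output it.

For the analysis we attach three numbers to each block $W$:

- $\rho(W)$ is the average reward of $\pi^*$ on $W$;
- $v(W)$ is the expected average reward of Earn$(W)$;
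- $q(W)$ is the probability that Find$(W)$ outputs a $W$-correct guess.

Let $\theta(W)$ be the element of $\Theta$ with $\rho(W)-2\epsilon<\theta(W)\le\rho(W)-\epsilon$. For a child $w$ of $W$, let $\phi(w)$ be the probability that Try$(\theta(W))$, run on the group of $w$, is following at the start of $w$. We write $\mathbf E_w$ for the average over the children of $W$.

**Lemma 7.** *Every block $W$ of positive level satisfies*

$$
v(W)\ge \mathbf E_w v(w)-\gamma, \tag{1}
$$

$$
v(W)\ge \mathbf E_w\big[v(w)+\phi(w)\big(\theta(W)-v(w)\big)\big]-3\gamma. \tag{2}
$$

*Proof.* Fix in advance the coins that each option would use on each group. There are at most $2/\epsilon$ options, so Exp3 loses at most $6/(\epsilon\sqrt G)=\gamma$ per round against each of them. Comparing with the plain option gives (1).

Now consider Try$(\theta)$ with $\theta=\theta(W)$, and count for each child its average reward. A child $w$ contributes $(1-\phi(w))(1-\gamma)v(w)$ in expectation through calls to Earn. A guess followed through $j\ge1$ children passed the test after the first $j-1$ of them, so it collects at least $(j-1)\theta\ge j\theta-1$. The expected number of guesses in a group is at most $\gamma d$. Hence this option has expected average reward at least

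$$
\mathbf E_w\big[(1-\phi(w))v(w)+\phi(w)\theta\big]-2\gamma
$$

over $W$, which gives (2). ∎

Call a block $W$ *lost* if $\rho(W)-v(W)\ge4\epsilon$. Call a child $w$ of $W$

- *busy* if $\phi(w)>1/2$;
- *unsafe* if, for some $j\ge1$, the average of $\rho$ over the next $j$ children of $W$ after $w$ is below $\theta(W)$;
- *bad* if it is busy or unsafe.

A *random path* from a block repeatedly moves to a uniform child until it reaches level 0.

**Lemma 8.** *Let $U=12\epsilon^{-2}\lceil\log(4/\epsilon)\rceil$. With probability at least $1-\epsilon/4$, a random path makes fewer than $U$ steps from a lost block to a bad child.*

*Proof.* We first show that the expected number of such steps, from any starting block, is at most $6/\epsilon^2$.

*Unsafe children.* Suppose that the child in position $i$ is unsafe, as witnessed by positions $i+1,\dots,i+j$. By convexity, the average of $(\rho(w)-\rho(W))^2$ over the witness exceeds $\epsilon^2$. Take the first unsafe position $i$, charge positions $i,\dots,i+j-1$ to its witness, and repeat from position $i+j$. The witnesses used are disjoint, so

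$$
\Pr_w[w\text{ is unsafe}]\le \frac{\mathbf E_w(\rho(w)-\rho(W))^2}{\epsilon^2}
=\frac{\mathbf E_w\rho(w)^2-\rho(W)^2}{\epsilon^2}.
$$

Along a random path the right side telescopes in expectation, to at most $1/\epsilon^2$.

*Busy children.* Put $\delta(W)=v(W)-\mathbf E_wv(w)+\gamma$, which is nonnegative by (1). Put $x_w=v(w)-v(W)$. Since $0\le v\le1$,

$$
\mathbf E_w x_w^2\le \mathbf E_wv(w)^2-v(W)^2+2\delta(W).
$$

By telescoping, the expected sum of $\delta$ along a random path is at most $1+N\gamma=1+\epsilon$. The expected sum of $\mathbf E_wx_w^2$ is therefore at most $1+2(1+\epsilon)\le4$.

If $W$ is lost, then

$$
\theta(W)-v(w)\ge2\epsilon-x_w\ge\epsilon-\frac{x_w^2}{4\epsilon}.
$$

Substituting in (2) and using $0\le\phi\le1$ gives

$$
\Pr_w[w\text{ is busy}]\le2\,\mathbf E_w\phi(w)\le\frac{2(\delta(W)+2\gamma)}{\epsilon}+\frac{\mathbf E_wx_w^2}{2\epsilon^2}.
$$

The right side is nonnegative at every block, so we may sum it over the whole path. The expected sum is at most $2(1+3\epsilon)/\epsilon+2/\epsilon^2\le5/\epsilon^2$.

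This proves the bound $6/\epsilon^2$. By Markov's inequality, from any block the path makes $12/\epsilon^2$ further such steps with probability at most $1/2$. Apply this again each time the count reaches a multiple of the integer $12/\epsilon^2$. The count reaches $U$ with probability at most $2^{-\lceil\log(4/\epsilon)\rceil}\le\epsilon/4$. ∎

The next lemma says that, up to a small factor and the cost of refinement, success probabilities add up over the children that are not bad.

**Lemma 9.** *Let $H=24G/(\epsilon\gamma)$. Every block $W$ of positive level satisfies*

$$
q(W)\ge\frac1H\sum_{w}A^{-\mathbb 1[w\text{ is bad}]}\,(\beta|W|)^{-|Z(W)\setminus Z(w)|}\,q(w),
$$

*where the sum is over the children of $W$.*

*Proof.* For a child $w$ that is not bad, consider the following event. Find$(W)$ takes branch (a), with the group of $w$ and the threshold $\theta(W)$. Try is free at $w$ and calls Find$(w)$. The output is $w$-correct, and its refinement is $W$-correct. Since $w$ is not busy and $|\Theta|\le2/\epsilon$, Lemma 6 shows that this event has probability at least

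$$
\frac12\cdot\frac{\epsilon}{2G}\cdot\frac\gamma2\cdot q(w)\cdot e^{-1}(\beta|W|)^{-|Z(W)\setminus Z(w)|}.
$$

Since $w$ is not unsafe, the guess is never dropped, and Find$(W)$ succeeds. Try is never free again, so these events are disjoint for different children.

For a bad child $w$, consider instead the event that branch (b) chooses $w$ and that both the output and its refinement are correct. Its probability is at least $(2eA)^{-1}(\beta|W|)^{-|Z(W)\setminus Z(w)|}q(w)$. These events are disjoint from each other and from the earlier ones. Summing proves the lemma, because $8e<24$. ∎

**Lemma 10.** *Let $a=\log A$ and*

$$
F=\log(\beta kS)+(U+1)a+N\log H+\log\big(4e(N+1)/\epsilon\big).
$$

*If $Na\ge2^cF$, then $\rho(W)-v(W)<6\epsilon$ for every block $W$ of level $N$.*

*Proof.* Suppose that $\rho(W)-v(W)\ge6\epsilon$, and let $W=W_N\supset\dots\supset W_0$ be a random path. By (1), the value of $\rho-v$ decreases by at most $\gamma$ per step in conditional expectation. Stop at the first block that is not lost, or at level 0. Since $\rho-v\le1$,

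$$
6\epsilon-N\gamma\le4\epsilon+\Pr[\text{all }W_\ell\text{ are lost}].
$$

So all blocks on the path are lost with probability at least $\epsilon$.

Let $j_0=|Z(W_0)|$ and $j_\ell=|Z(W_\ell)\setminus Z(W_{\ell-1})|$ for $\ell\ge1$. Then $\sum_\ell j_\ell\le c$. Let $B_\ell$ be the number of bad blocks among $W_0,\dots,W_{\ell-1}$, and put

$$
Y_\ell=\frac{A^{\ell-B_\ell}}{e\,kS\,H^\ell}\prod_{i=0}^{\ell}(\beta A^i)^{-j_i}.
$$

The calculation in Lemma 6 gives $q(W_0)\ge\beta^{-j_0}/(e\,kS)$. Applying Lemma 9 repeatedly gives $\mathbf E[Y_\ell\mid W_\ell]\le q(W_\ell)\le1$. By Markov's inequality, with probability at least $1-\epsilon/4$ we have $Y_\ell\le4(N+1)/\epsilon$ for every $\ell$.

Together with Lemma 8, this shows that there is a path with all blocks lost, with $B_N<U$, and with all these bounds on $Y_\ell$. Fix such a path and define

$$
F_{-1}=F,\qquad F_\ell=F_{\ell-1}+j_\ell(\ell a+\log\beta).
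$$

Taking logarithms in the bound on $Y_\ell$ gives

$$
(\ell+1)a+\log\beta\le F_\ell\qquad(0\le\ell\le N),
$$

and this also holds trivially for $\ell=-1$. Using it at $\ell-1$, we get

$$
F_\ell\le(1+j_\ell)F_{\ell-1}\le2^{j_\ell}F_{\ell-1}.
$$

Hence $Na<F_N\le2^cF$, a contradiction. ∎

*Proof of Theorem 1.* Write $\tau=\log T$. For a large absolute constant $C'$, set

$$
\frac1\epsilon=\left\lfloor\frac{\eta}{C'\sqrt\tau\log\tau}\right\rfloor .
$$

If the right side is less than 2, the trivial regret bound $T$ suffices. Otherwise, since $\eta\le\tau$, we have $\epsilon\sqrt\tau\ge C'\log\tau$. Take

$$
N=\lceil\sqrt\tau/\epsilon\rceil,\qquad d=\big\lfloor(\epsilon T)^{1/N}/G\big\rfloor .
$$

Each of $1/\epsilon$, $N$, $G$ and $H$ is $\tau^{O(1)}$. Here and below, implied constants do not depend on $C'$. Also

$$
\frac{\log(\epsilon T)}N\ge\frac{\epsilon\sqrt\tau}4\ge\frac{C'\log\tau}4\ge\log G,
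$$

so $d\ge1$. It follows that

$$
A^N\le\epsilon T,\qquad a\le\epsilon\sqrt\tau,\qquad Na\ge\tau-\log(1/\epsilon)-N .
$$

Both $(U+1)a$ and $N\log H$ are $O(\sqrt\tau\log\tau/\epsilon)$. Thus

$$
2^{-c}Na-F\ \ge\ \eta-O\big(\sqrt\tau\log\tau/\epsilon\big)\ \ge\ \eta-O(\eta/C')\ \ge\ 0 .
$$

The player runs Earn on consecutive blocks of level $N$, and plays arbitrarily in the fewer than $\epsilon T$ remaining rounds. By Lemma 10 his regret is at most $7\epsilon T$, which is the claimed bound. ∎

### 2.3 Lower Bound for Hidden Keys

We now prove Theorem 4. By fixing his coins, we may assume that the player is deterministic.

Consider a challenge of level $i$. Call $x\in\{0,1\}$ *masked* if the vectors $\xi_e$, over the steps in which the player did not pick $x$, span $\mathbb F_2^{\sigma_i}$. The player *fails* the challenge if $b$ is masked, and *survives* it otherwise. These notions do not depend on his prediction. After a survived challenge we add all the bits $\mu_e(b)$ to his view.

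Suppose that he fails the opening challenge. At any later moment between challenges, let $u_i$ be the number of challenges of level $i$ since the most recent failed challenge of level at least $i$.

**Lemma 11.** *Suppose that the opening challenge was failed, and condition on the player's view at a later moment between challenges. For each $i$, the current digits of $z_i$ in the $\min(u_i,s_i)$ most recently read positions are determined. All other digits of all keys are independent fair bits.*

*Proof.* We use induction over the challenges. Consider one of level $i$. Given the earlier view, what the player sees during the refresh is independent of the old keys. Revealing $b$ therefore conditions the old keys only on the digit that was read. Given these observations and the old keys, the unseen bits $\mu_e(x)$ are independent and fair.

If he survives, the vector added to the keys becomes known. The claim then holds with $u_i$ increased by one.

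If he fails, the added vector is a known vector plus a uniformly random linear combination of a spanning set. It is thus uniform and independent of the old keys. So $(z_1,\dots,z_i)$ becomes uniform and independent of the higher keys, whose distribution is unchanged. This is the claim with $u_1,\dots,u_i$ reset to zero. The same argument for the opening challenge starts the induction. ∎

Call a later challenge of level $i$ *fresh* if $u_i<s_i$ at its start. Digits are read cyclically, so by Lemma 11 the secret bit of a fresh challenge is uniform given the earlier view. We also call the opening challenge fresh.

**Lemma 12.** *Given any view at the start of a fresh challenge of level $i$, the prediction is wrong with probability $1/2$, and the player survives with probability at most $p_i=\frac12+2^{-\sigma_i}$.*

*Proof.* Given that view, the prediction and the set of masked values are independent of $b$. This proves the first claim.

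Each $\xi_e$ is announced after the player's pick. Hence, for each $x$, the vectors from the steps in which he did not pick $x$ form an initial segment of a sequence of independent uniform vectors. For at least one $x$, this segment has length at least $2\sigma_i$.

By a union bound over nonzero linear functionals, $2\sigma_i$ independent uniform vectors fail to span with probability at most $2^{-\sigma_i}$. So some value is masked with probability at least $1-2\cdot2^{-\sigma_i}$. Given this, $b$ is masked with probability at least $1/2$. ∎

*Proof of Theorem 4.* Since $\sigma_i\ge s_i\ge11$, we have $p_i\le2/3$ and $p_i^{s_i}\le2\cdot2^{-s_i}$. Lemma 12 proves the theorem for the opening challenge, and shows that this challenge is failed with probability at least $1/3$. Condition on that event.

Call a challenge *lucky* if it is fresh and survived. By Lemma 12 and the chain rule, the probability that all challenges in a fixed set are lucky is at most the product of their values $p_i$.

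Fix a moment between challenges, and say that key $i$ is *broken* if $u_i\ge s_i$. In that case, the first $s_i$ challenges of level $i$ after the last failure of level at least $i$ were all lucky. There are only $\nu_m$ challenges of level $m$ after the opening, so key $m$ is broken with probability at most $\nu_mp_m^{s_m}$.

Now suppose that key $i<m$ is broken and key $i+1$ is not. Write $u=u_{i+1}$. The last $u$ challenges of level $i+1$ were lucky. At most $(u+1)\nu_i$ challenges of level $i$ have occurred since the last failure of level at least $i+1$, and some $s_i$ consecutive ones among them were lucky. A union bound over $u$ and the position of this run bounds the probability by

$$
\sum_{u\ge0}(u+1)\,\nu_i\,p_i^{s_i}\,p_{i+1}^{\,u}\le9\nu_ip_i^{s_i}.
$$

Considering the highest broken key, we see that some key is broken with probability at most

$$
\sum_{i=1}^m18\,\nu_i2^{-s_i}\le\frac{18}{100}\sum_{i\ge1}\frac1{i^2}<\frac12 .
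$$

When no key is broken, the next challenge is fresh. Removing the conditioning, its prediction is wrong with probability at least $\frac13\cdot\frac12\cdot\frac12=\frac1{12}$. ∎

### 2.4 Lower Bound for Counter Policies

We implement the hidden keys problem with a counter policy. The constants $C_0$, $C_1$ and $\Lambda$ below are absolute, and $L$ is assumed large.

**Reference policies.** For an integer $h$ chosen below, let $s_i=i+10$ for $i\le h$. The machine has $h+c$ *cells*. For $i\le h$, cell $i$ is a bounded counter with values in $\{0,\dots,2^{s_i}-1\}$, stored in the finite state. The remaining cells are the $c$ true counters. Cell $i$ will hold the integer whose binary digits are $z_i$.

The finite state also contains a pointer to a cell and four one-bit flags $b,\mu,y,\mathit{dir}$. The actions are 0 and 1, and the machine always plays $b$. It parses its rewards as binary words of a fixed length, each naming one of the following instructions.

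- Move the pointer one cell left or right.
- *Listen:* store the reward of the next round in $\mu$, then resume parsing.
- Apply a *local rule*: as a function of the flags and of whether the current cell is zero, set the flags and change that cell by $-1$, $0$ or $1$.

The number of instructions is an absolute constant. The machine therefore needs at most $C_0(h+c)2^{\sigma_h}$ states. Let $h$ be the largest integer with $C_0h2^{\sigma_h}\le2^L$. Since $h+c\le h(c+1)$, the machine fits in $S$ states. Moreover $\sigma_h=h^2/2+O(h)$, so

$$
h=\Theta(\sqrt L),\qquad L-O(\sqrt L)\le\sigma_h\le L. \tag{3}
$$

The policies $\pi_0$ and $\pi_1$ are this machine started with $b=0$ and $b=1$, respectively.

**Lemma 13.** *Suppose that the current cell holds an unknown value $z<2^s$, and let $0\le j<s$. Each of the following is done by a sequence of $O(2^s)$ instructions that does not depend on $z$ or on the flags:*

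1. *copying digit $j$ of $z$ into $y$, leaving $z$ unchanged;*
2. *flipping digit $j$ of $z$ if and only if $\mu=1$.*

*The cell stays below $2^s$, and $b,\mu$ are unchanged.*

*Proof.* Given bits $\omega_0,\dots,\omega_{2^s-1}$, a *sweep* sets $\mathit{dir}$ to "down" and then applies one local rule for each $e=0,\dots,2^s-1$:

- if the direction is down and the cell is positive, decrement it;
- if the direction is down and the cell is zero, set $y=\omega_e$ and turn the direction up;
- if the direction was already up, increment the cell.

The turn happens at $e=z$. So the sweep ends with $y=\omega_z$ and with $2^s-1-z$ in the cell.

Perform two sweeps, in the second of which $\omega_e$ is digit $j$ of $2^s-1-e$. This restores $z$ and leaves its digit $j$ in $y$. For the second task, continue with $2^j$ copies of the rule "if $\mu=1$, add $1-2y$ to the cell". ∎

**Key lengths.** Write $\ell_i=\log M_i$. For $h<i\le h+c$, define recursively

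$$
s_i=\lfloor\ell_{i-1}-6\log\ell_{i-1}\rfloor .
$$

**Lemma 14.** *The lengths $s_1,\dots,s_{h+c}$ are strictly increasing, and*

$$
i^2\sigma_i^22^{s_i}=O(M_{i-1})\quad(1\le i\le h+c),\qquad
\ell_{h+c}\ge2^c\big(L-O(\sqrt L\log L)\big).
$$

*Proof.* For $i\le h$ we have $\sigma_i-O(i\log(i+1))\le\ell_i\le\sigma_i$. In this range $\sigma_i\ge i^2/2$, while $i^2\sigma_i^22^{s_i}=2^{O(i)}$. This gives the first estimate for $i\le h$. By (3), it also gives

$$
L-O(\sqrt L\log L)\le\ell_h\le L. \tag{4}
$$

In particular, $s_{h+1}>s_h$ when $c\ge1$. From then on, inductively, $\nu_i\ge8$ and so $\ell_i\ge\ell_{i-1}+3$. The function $\ell-6\log\ell$ has derivative at least $1/2$ for large $\ell$, so the lengths keep increasing strictly. Thus $s_i\ge i+10$ throughout.

Now let $i>h$ and write $\ell=\ell_{i-1}$. Then $i\le3(i-1)\le\ell$ and $\sigma_i\le is_i\le\ell^2$. Hence

$$
i^2\sigma_i^22^{s_i}\le\ell^6\,2^{s_i}\le M_{i-1}.
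$$

The bounds $2^{s_i}/(200i^2)\le\nu_i\le2^{s_i}$ give

$$
2\ell-8\log\ell-9\le\ell_i\le2\ell .
$$

With $\psi(x)=x-8\log x-17$, these imply $\psi(\ell_i)\ge2\psi(\ell_{i-1})$. Therefore $\ell_{h+c}\ge2^c\psi(\ell_h)$, and (4) completes the proof. ∎

*Proof of Theorem 2.* By Lemma 14, the hypothesis on $T$ implies $T\le M_{h+c}$ when $C$ is large. Choose $m\le h+c$ with $M_{m-1}<T\le M_m$. We use the hidden keys problem with the first $m$ keys.

**Reward functions.** The adversary draws in advance the opening bit $b_0$ and all the bits $\mu_e(x)$ and vectors $\xi_e$. These determine the keys and secret bits of the whole game, regardless of the player's actions. The reward sequence has three kinds of rounds.

- In an *instruction round*, both actions have the same reward, namely the next bit of an instruction.
- In a *message round*, action $x$ has reward $\mu_e(x)$.
- In a *payoff round*, the current secret bit $b$ has reward 1 and the other action has reward 0.

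A challenge of level $i$ is implemented as follows. Instructions copy the scheduled digit of cell $i$ into $b$, using Lemma 13. This is skipped in the opening challenge. Each refresh step begins with a listen instruction and a message round. Then, for each of the $\sigma_i$ coordinates, instructions flip the corresponding digit if both that coordinate of $\xi_e$ and the flag $\mu$ are 1. Where $\xi_e$ has a 0, the same number of idle instructions is sent instead. The challenge ends with a listen instruction and a payoff round. The sequence is cut off after $T$ rounds.

By induction, the cells of $\pi_{b_0}$ hold the keys between challenges, and $\pi_{b_0}$ plays the secret bit in every message round and payoff round.

**Length.** The pointer returns to cell 1 after each access, at a cost of $O(i)$ instructions in a challenge of level $i$. Such a challenge therefore takes a fixed number $\lambda_i\le C_1\sigma_i^22^{s_i}$ of rounds. By Lemma 14, there is a constant $\Lambda\ge1$ with

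$$
\lambda_i\le\Lambda M_{i-1}/i^2\qquad\text{for all }i .
$$

If $C$ is large, then $L\ge C$ and $T\ge C$ imply $m^2\ge2\Lambda$. The opening challenge then takes at most $\lambda_m\le T/2$ rounds.

Let $M=\lfloor T/(4\Lambda)\rfloor\le M_m$. After the opening, and up to the end of the $M$-th challenge of level 1, there are at most $M/M_{i-1}$ challenges of level $i$. Together they take at most $\Lambda M\sum_i i^{-2}\le T/2$ rounds. So at least $M$ payoff rounds occur within the horizon.

**Regret.** A bandit algorithm induces a strategy for hidden keys. Its actions in message rounds are the picks, and its actions in payoff rounds are the predictions. This strategy is legal, because the instruction rounds depend only on the schedule and on vectors $\xi_e$ whose message round has already passed.

In instruction rounds, the player and $\pi_{b_0}$ receive the same reward. In message rounds, both have expected reward $1/2$. In each payoff round $\pi_{b_0}$ receives 1, while by Theorem 4 the player's expected reward is at most $11/12$. Averaged over the adversary's draws, the regret is thus at least

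$$
\frac1{12}\left\lfloor\frac{T}{4\Lambda}\right\rfloor\ge\frac TC .
$$

Some fixed reward sequence attains this bound. ∎

### 2.5 Pushdown Policies

*Proof of Proposition 5.* For $b\in\{0,1\}$, the policy $\pi_b$ plays $b$ and pushes each reward that is 0 or 1, until it receives any other reward. From then on it plays the bits of its stack, popping one per round.

Let $m=\lfloor(T-1)/2\rfloor$, and choose $b$ uniformly. In the first $m$ rounds all rewards are independent fair bits. In the next round both rewards are $1/2$. In each of the following $m$ rounds, the action of $\pi_b$ has reward 1 and the other action has reward 0. Any remaining round has reward 0.

The player and $\pi_b$ have the same expected reward in the first $m+1$ rounds. The player's actions there are independent of $b$, so in expectation he misses $m/2$ of the bits pushed by $\pi_b$. Even if he is then told $b$, each missed bit is uniform given his view until it has been played, and so costs him $1/2$ in expectation. His expected regret is at least $m/4\ge(T-2)/8$. ∎

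## References

P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77, 2002.

B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich and R. Smolensky. The bit extraction problem or $t$-resilient functions. *FOCS*, 1985.

S. Cifuentes, S. Figueira, A. Bendersky and M. Moron. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834, 2026.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5(3), 2013.

Y. Emek, R. Lavi, R. Niazadeh and Y. Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. arXiv:2005.01869, 2020.

U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.* 46(1):190–223, 2017. First appeared as arXiv:1407.7635, 2014.

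P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2:265–283, 1968.

R. M. Karp and R. E. Miller. Parallel program schemata. *J. Comput. Syst. Sci.* 3(2):147–195, 1969.

M. Künnemann, F. Mazowiecki, L. Schütze, H. Sinclair-Banks and K. Węgrzycki. Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality. *ICALP*, 2023. arXiv:2305.01581.

R. J. Lipton. The reachability problem requires exponential space. Technical report, Yale University, 1976.

M. L. Minsky. Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Ann. of Math.* 74(3):437–455, 1961.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.* 63(10):2135–2157, 1984.

C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoret. Comput. Sci.* 6(2):223–231, 1978.
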